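# A trichotomy for two-stage robust optimization with objective uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage robust problems with uncertain costs and mixed-integer recourse admit a finite exact branch-and-price algorithm when the variables linking the stages are binary. With continuous linking variables, the algorithm needs spatial branching and is only known to be exact in the limit. We determine when an exact mixed-integer convex formulation can avoid this loss. Fix a bounded recourse structure that is either mixed-integer linear, or convex and semialgebraic with disjoint integer modes. Consider all problems assembled from copies of it, with polyhedral first-stage and uncertainty sets, and with every recourse price allowed to be uncertain. Exactly one of three cases occurs. In the first, the hull relaxation is always exact. In the second it is not, but an exact formulation with linearly many binary variables always exists. In the third, some instance has no formulation of any size, and the problem is complete for the existential theory of the reals ($\exists\mathbb R$). For linear structures with rational data, the three cases are polynomial, NP-complete and $\exists\mathbb R$-complete. For nonlinear structures, the hardness results use finitely many algebraic constants. When the integer recourse variables are binary and priced, with prices of either sign, we give a simple test for the third case and a finite branch-and-price algorithm for the other two. Finally, robust facility location with adjustable capacities is $\exists\mathbb R$-complete when a subset of the transportation costs ranges over a Euclidean ball.

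**Keywords:** two-stage robust optimization, hull relaxation, mixed-integer convex representability, existential theory of the reals, branch-and-price

## 1 Introduction

In two-stage robust optimization, introduced by Ben-Tal et al (2004), some decisions are taken before the data are known and the others afterwards. When only the costs are uncertain, the problem has the form

$$\min_{x\in\mathcal X}\ \max_{\xi\in\Xi}\ \min_{y\in\mathcal Y(x)} f(\xi,x,y).$$

For convex $\Xi$ and costs that are concave in $\xi$, the two inner operators can be exchanged once the recourse has been convexified. Hanasusanto et al (2015) showed that polynomially many recourse solutions suffice for linear costs, and gave a mixed-integer linear program (MILP) for binary recourse. Kurtz (2024) extended their bound to concave costs. Kämmerling and Kurtz (2020) and Arslan and Detienne (2022) designed finite algorithms for binary linking variables, and the latter proved NP-completeness. Goerigk et al (2022) contrast membership in NP under objective uncertainty with $\Sigma_3^p$-hardness under constraint uncertainty. Their certificate lists first- and second-stage solutions, so it is short when these have short encodings.

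Detienne et al (2024) addressed the general case, with convex constraints and mixed-integer variables in both stages. They relax the problem to the convex hull of the feasible first- and second-stage pairs, and close the gap by spatial branching. The journal version of their work proves asymptotic convergence in general, and finite convergence when the first stage is integer. This leaves a basic question. Do continuous linking variables merely call for a better formulation, or do they take the problem outside mixed-integer convex programming?

We show that the answer depends on one property of the recourse. A *rule* assigns an integer recourse decision to every vector of prices. If finitely many rules suffice to react optimally after all first-stage decisions, then a compact exact formulation exists. Otherwise, for linear structures and for semialgebraic convex structures with disjoint modes, the problem is $\exists\mathbb R$-complete and has no such formulation (Theorem 1). In the linear case, its optimal solutions can then be arbitrary real algebraic numbers. Hence membership in NP does not extend to continuous linking variables unless NP $=\exists\mathbb R$, even for budgeted uncertainty.

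Two results complement the classification. For binary recourse variables with unrestricted prices, we replace spatial branching by a finite scheme that is exact outside the hard case (Theorem 2). We also prove $\exists\mathbb R$-completeness for the facility location model of Detienne et al (2024), when some transportation costs are allowed to be certain (Theorem 3).

The closest complexity study is that of Poss et al (2026). There, $\exists\mathbb R$ arises from decision-dependent uncertainty sets, and the coefficients of the recourse variables are certain. Our uncertainty sets do not depend on the decisions. Classifying problems by a fixed building block goes back to Schaefer (1978). Over the reals, Bodirsky et al (2012) derived NP-hardness from nonconvexity, and Miltzow and Schmiermann (2024) derived $\exists\mathbb R$-hardness from a pair of oppositely curved constraints. We adapt the former idea and use the latter theorem for nonlinear structures. Our obstruction to formulations is a version of the midpoint argument of Lubin et al (2022). The main new step is that the failure of the finite-rule property always produces a saddle, and in the linear case an exact multiplication.

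Section 2 defines the problem and states the classification, which is proved in Section 3. Section 4 presents the finite algorithm and Section 5 treats facility location. The results we quote are collected in Appendix A.

**Notations** For $G\subseteq\mathbb R^n\times\mathbb R^m$, we write $G(x)=\{t:(x,t)\in G\}$. The convex hull, closure and relative interior are denoted by conv, cl and relint. A minimum over the empty set is $+\infty$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

## 2 Problem description

### 2.1 General setting

We keep the second-stage constraints fixed, and treat the costs and the first-stage constraints as input. As in Detienne et al (2024), nonlinear cost terms are moved into the constraints. The second-stage cost is then $\pi^Tt$, where $t\in\mathbb R^m$ lists the priced quantities and $\pi$ their prices.

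Let $x\in\mathbb R^n$ be the linking variables, and let $S$ be the set of feasible pairs $(x,t)$, with all other variables projected out. Fixing the integer variables leaves a convex subset of $S$, which we call a *mode*.

**Assumption 1 (Convex modes)** *The set $S$ is a finite union of modes $C_k$, $k\in K$. Each mode is nonempty, compact, convex, and semialgebraic with rational coefficients. The admissible prices form a rational polyhedral cone $\Pi\subseteq\mathbb R^m$ with nonempty interior.*

**Assumption 2 (Linear or disjoint modes)** *Either all modes are rational polytopes, or the modes are pairwise disjoint.*

We call $(S,\Pi)$ a *recourse structure*, and say that it is *linear* under the first alternative. Typical price cones are $\mathbb R^m$ and $\mathbb R^m_+$. The modes are disjoint whenever the integer variables appear among the coordinates of $(x,t)$. Both assumptions are in force in Sections 2 to 4.

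Let $D_k$ be the projection of $C_k$ on $x$, and let $D=\bigcup_kD_k$. The cost of mode $k$ and the recourse cost are

$$q_k(x,\pi)=\min\{\pi^Tt:t\in C_k(x)\},\qquad Q(x,\pi)=\min_{k\in K}q_k(x,\pi).$$

Each $q_k$ is closed and convex in $x$. For $x\in D_k$, it is finite, concave and positively homogeneous in $\pi$.

An instance combines $N$ copies of the structure, called *blocks*:

$$\min_{z\in X}h(z),\qquad h(z)=\max_{\xi\in\Xi}\Big[c(\xi,z)+\sum_{i=1}^NQ\big(x^i(z),\pi^i(\xi)\big)\Big].\tag{2RO}$$

Here $X$ and $\Xi\neq\emptyset$ are polytopes given by inequalities, $c$ is affine in each argument, and the maps $x^i,\pi^i$ are affine with $\pi^i(\Xi)\subseteq\Pi$. The function $h$ is lower semicontinuous, so a finite minimum is attained. The decision problem asks whether the minimum is at most a given threshold.

A *formulation* of an instance is a finite-dimensional convex set whose mixed-integer points project onto $\{(z,v):z\in X,\ v\ge h(z)\}$. Its integer variables need not be bounded.

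### 2.2 Decision rules and the classification

**Definition 1** A *rule* is a map $\sigma:\Pi\to K$. It is *optimal at* $x\in D$ if $q_{\sigma(\pi)}(x,\pi)=Q(x,\pi)$ for all $\pi\in\Pi$. We say that *finitely many rules suffice* if some finite set of rules contains an optimal rule for each $x\in D$.

A rule prescribes only the integer decisions. The continuous recourse remains fully adjustable.

**Example 1 (Three structures)**

1. Without integer variables there is one mode, and $Q$ is convex in $x$.
2. Detienne et al (2024) consider $x\in[0,1]$ and $t\in\{0,1\}^2$ with $t_1+t_2\le1$ and $t_1\le1-x$. For $\Pi=\mathbb R^2$, the recourse cost can be discontinuous and nonconvex. Yet two rules suffice, one for $x=0$ and one for $x>0$.
3. A capacity $x\in[0,1]$ is available after a set-up $y\in\{0,1\}$. The uncovered demand $r\in[0,1]$ satisfies $r\ge1-x$ and $r\ge1-y$. With $t=(y,r)$ and $\Pi=\mathbb R_+^2$, we get $Q(x,\pi)=\pi_2+\min\{0,\pi_1-\pi_2x\}$. The set-up pays off when $\pi_1<\pi_2x$, so each capacity needs its own rule.

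**Theorem 1 (Trichotomy)** *Under Assumptions 1 and 2, exactly one of the following cases holds, and it is decidable which one.*

- *Case I: $Q(\cdot,\pi)$ is convex for every $\pi\in\Pi$. Then the hull relaxation, defined in Section 3.1, is exact for every instance. If the structure is linear, (2RO) is solvable in polynomial time.*
- *Case II: some $Q(\cdot,\pi)$ with $\pi\in\Pi$ is not convex, but finitely many rules suffice. Then the hull relaxation is not always exact and (2RO) is NP-hard, but every instance has a formulation with $O(N)$ binary variables. If the structure is linear, there is a polynomial-size MILP formulation and (2RO) is NP-complete.*
- *Case III: no finite set of rules suffices. Then (2RO) is $\exists\mathbb R$-complete, even with complete recourse and $\Xi=\{\xi\in[0,1]^{2N}:\sum_j\xi_j\le\Gamma\}$ for any fixed rational $\Gamma>0$. Some instance with one block, two first-stage variables and one uncertain parameter has no formulation.*

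*The complexity statements refer to rational data for linear structures. For nonlinear structures, they refer to data in a real number field that depends only on the structure.*

For linear structures, the boundary of Case III can also be described without complexity classes.

**Corollary 1 (Rationality or universality)** *Let the structure be linear. In Cases I and II, every feasible rational instance has a rational optimal solution. In Case III, every nonempty compact set defined by finitely many non-strict polynomial inequalities with rational coefficients is a one-to-one coordinate projection of the optimal set of a rational instance.*

In Case III, therefore, no method whose incumbents are basic solutions of rational linear programs can be exact on all instances.

## 3 Proof of the classification

### 3.1 Problem reformulation

Define

$$F=\{(x,t):t\in\operatorname{conv}(S(x))\},\qquad E=\{(x,t)\in\operatorname{conv}(S):\pi^Tt\ge Q(x,\pi)\ \ \forall\pi\in\Pi\}.$$

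Then $F\subseteq E\subseteq\operatorname{conv}(S)$. Define also the convex function

$$\Psi(z,t^1,\dots,t^N)=\max_{\xi\in\Xi}\Big[c(\xi,z)+\sum_i\pi^i(\xi)^Tt^i\Big].$$

By linear programming duality, its epigraph is the projection of a polyhedron of polynomial size. The next lemma is the minimax step of Arslan and Detienne (2022), with some freedom added in the choice of the feasible set.

**Lemma 1 (Single-stage reformulation)** *If $F\subseteq G\subseteq E$, then for every $z\in X$,*

$$h(z)=\min\{\Psi(z,t^1,\dots,t^N):(x^i(z),t^i)\in G\ \ \forall i\}.\tag{1}$$

*Proof* If some $x^i(z)\notin D$, both sides are infinite. Otherwise, $Q(x^i(z),\pi)$ is the minimum of $\pi^Tt$ over the compact convex set $F(x^i(z))$, and the minimax theorem gives (1) for $G=F$. Enlarging $F$ within $E$ cannot lower the minimum, because $\Psi\ge h(z)$ whenever all pairs lie in $E$. □

The *hull relaxation* is the right-hand side of (1) with $G=\operatorname{conv}(S)$.

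**Proposition 1 (Exact formulations)** *If all functions $Q(\cdot,\pi)$, $\pi\in\Pi$, are convex, the hull relaxation is exact. If finitely many rules suffice, every instance has a formulation with $O(N)$ binary variables.*

*Proof* The inequalities $\pi^Tt\ge Q(x,\pi)$ hold on $S$. If they are convex, they hold on $\operatorname{conv}(S)$, so $E=\operatorname{conv}(S)$.

For the second claim, associate with each rule $\sigma$ of the finite family the set

$$E_\sigma=\{(x,t)\in\operatorname{conv}(S):\pi^Tt\ge q_{\sigma(\pi)}(x,\pi)\ \ \forall\pi\in\Pi\}.$$

It is compact, convex and contained in $E$. If $\sigma$ is optimal at $x$, then $E_\sigma(x)=E(x)$. Thus $E=\bigcup_\sigma E_\sigma$, and we may discard the empty pieces. The usual disjunctive formulation (Ceria and Soares 1999) expresses $(x,t)\in E$ as

$$(x,t)=\sum_\sigma u^\sigma,\qquad u^\sigma\in\beta_\sigma E_\sigma,\qquad\sum_\sigma\beta_\sigma=1,\qquad\beta_\sigma\in\{0,1\}.\tag{2}$$

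We use (2) for each block in (1). □

### 3.2 Finitely many rules or a twist

The obstruction to a finite family of rules is a price breakpoint that moves with the first-stage decision.

**Definition 2** A *twist* consists of nonempty open intervals $I$ and $P$, affine maps $x(\cdot):I\to D$ and $\pi(\cdot):[-1,1]\to\Pi$, and an injective function $\omega:I\to(-1,1)$, with the following property. For each $s\in I$, every $p\in P$ is a supergradient of the concave function $\theta\mapsto Q(x(s),\pi(\theta))$ at $\theta=\omega(s)$.

A concave function cannot have two common supergradients at two different points. So $\omega$ is determined by the other data and is semialgebraic, and the existence of a twist is a first-order sentence over the reals.

We search for twists locally. A *chart* is a relatively open convex semialgebraic set $U\subseteq D$, together with finitely many pairwise disjoint convex semialgebraic sets $G_j\subseteq U\times\mathbb R^m$, such that:

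- each $G_j$ lies in a mode and has nonempty compact fibers over $U$;
- $Q=\min_jg_j$ on $U\times\mathbb R^m$, where $g_j(x,\pi)=\min\{\pi^Tt:t\in G_j(x)\}$.

Each $g_j$ is finite and convex in $x\in U$, and uniformly Lipschitz in $\pi$. It is therefore jointly continuous. Put

$$O_j(x)=\{\pi\in\operatorname{int}\Pi:g_j(x,\pi)<g_l(x,\pi)\ \ \forall l\ne j\},\qquad R_j(x)=\operatorname{cl}O_j(x).$$

By continuity, $g_j(x,\cdot)=Q(x,\cdot)$ on $R_j(x)$. The chart is *stable* if the sets $R_j(x)$ do not depend on $x\in U$.

**Lemma 2 (Local alternative)** *In any chart, $\bigcup_jR_j(x)=\Pi$ for all $x\in U$. If a chart is not stable, the structure has a twist.*

*Proof* Suppose that an open ball in $\Pi$ misses all sets $O_j(x)$. It is then covered by the finitely many closed sets $\{\pi:g_j(x,\pi)=g_l(x,\pi)\}$ with $j\neq l$, and one of these has an interior point. Finite concave functions are differentiable almost everywhere, so $g_j(x,\cdot)$ and $g_l(x,\cdot)$ have the same gradient at some point. This gradient is a minimizer in both $G_j(x)$ and $G_l(x)$, contrary to disjointness. Hence $\bigcup_jO_j(x)$ is dense in $\Pi$, which proves the first claim.

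Now suppose that $R_j(x^0)\not\subseteq R_j(x^1)$. The open set $O_j(x^0)\setminus R_j(x^1)$ is nonempty. By density, there are an index $l\ne j$ and an open ball

$$B\subseteq O_j(x^0)\cap O_l(x^1).\tag{3}$$

Let $x(s)=(1-s)x^0+sx^1$. For $\pi\in B$, the sets $\{s\in[0,1]:\pi\in O_i(x(s))\}$ are relatively open and pairwise disjoint, and two of them are nonempty. They cannot cover $[0,1]$. So at some $s=\zeta(\pi)\in(0,1)$, two different indices are optimal. Let $t(\pi)$ and $t'(\pi)$ be minimizers for these indices. They are distinct by disjointness.

By semialgebraic choice, and after shrinking $B$, we may assume that the two indices are fixed and that $\zeta,t,t'$ are analytic on $B$. The function $\zeta$ is not constant, since otherwise $B$ would miss all sets $O_i(x(\zeta))$. Choose a rational $\pi^0\in B$ with $\nabla\zeta(\pi^0)\ne0$, and a rational $d$ with

$$d^T\nabla\zeta(\pi^0)\ne0,\qquad d^Tt(\pi^0)<d^Tt'(\pi^0),\qquad\pi^0\pm d\in B.$$

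Let $\pi(\theta)=\pi^0+\theta d$. Near $\theta=0$, the map $\theta\mapsto\zeta(\pi(\theta))$ has an inverse $\omega$, defined on an open interval $I$ around $\zeta(\pi^0)$.

For $s\in I$, the points $t$ and $t'$ evaluated at $\pi(\omega(s))$ lie in $S(x(s))$ and are optimal for that price. Hence $d^Tt$ and $d^Tt'$ are supergradients of $\theta\mapsto Q(x(s),\pi(\theta))$ at $\omega(s)$. After shrinking $I$, a fixed open interval $P$ lies between them. □

We next construct the charts to which the lemma is applied.

*Linear structures.* Describe each mode by rational inequalities. Each basic solution of the system defining $C_k(x)$ is a rational affine function $v(x)$. Partition $\mathbb R^n$ according to the signs of all slacks of these basic solutions, and of all coordinates of their pairwise differences. On each class, the set of feasible basic solutions is constant, and any two of them agree everywhere or nowhere. Thus $D$ is a finite union of classes $U$, each the relative interior of a rational polytope. The graphs of the distinct feasible basic solutions $v_j$ make $U$ a chart.

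*Disjoint modes.* For nonempty $J\subseteq K$, let

$$D_J=\bigcap_{k\in J}D_k,\qquad V_J=\operatorname{relint}(D_J)\setminus\bigcup_{l\notin J}D_l.$$

The set $V_J$ is open in the affine hull of $D_J$. Every relative ball $U\subseteq V_J$, with the sets $C_k\cap(U\times\mathbb R^m)$ for $k\in J$, is a chart.

**Proposition 2 (Global alternative)** *If all the charts just constructed are stable, then finitely many rules suffice. In the linear case, there is moreover a finite union $G$ of rational polytopes with $F\subseteq G\subseteq E$.*

*Proof* On a stable chart, let $j(\pi)$ be the first index with $\pi\in R_j$. The rule that selects a mode containing $G_{j(\pi)}$ is optimal throughout $U$.

In the linear case there are finitely many charts, so finitely many rules suffice. Let $P_U$ be the convex hull of the graphs of the $v_j$ over $\operatorname{cl}U$. These graphs lie in $S$, because modes are closed. For $\pi\in\Pi$, the affine inequality $\pi^Tt\ge\pi^Tv_{j(\pi)}(x)$ holds on all the graphs, and hence on $P_U$. Its right-hand side is at least $Q(x,\pi)$ on $\operatorname{cl}U$, so $P_U\subseteq E$. Also $F(x)\subseteq P_U(x)$ for $x\in U$. We take $G=\bigcup_UP_U$.

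For disjoint modes, the sets $R_k(x)$ are locally constant on $V_J$. They are therefore constant on each of its finitely many connected components, and we obtain one rule per component. Now let $x\in D$ be arbitrary, let $J=\{k:x\in D_k\}$, and choose $\bar x\in\operatorname{relint}D_J$. For all small $\varepsilon>0$, the points $x_\varepsilon=x+\varepsilon(\bar x-x)$ lie in one component of $V_J$. A closed convex function is continuous along any segment in its domain, so $q_k(x_\varepsilon,\pi)\to q_k(x,\pi)$ for $k\in J$. The rule of that component is thus optimal at $x$. □

### 3.3 The saddle produced by a twist

Given a twist, define

$$H(s,p)=\max_{\theta\in[-1,1]}\big[Q(x(s),\pi(\theta))-\theta p\big].\tag{4}$$

On a closed rectangle in $I\times P$, this is the objective of an instance with one block, first-stage variables $(s,p)$ and uncertain parameter $\theta$.

**Lemma 3 (Saddle)** *There is a rational point of $I\times P$ near which $H$ is analytic with indefinite Hessian. The instance (4), on a small rectangle around this point, has no formulation.*

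*Proof* For $(s,p)\in I\times P$, the maximum in (4) is attained at $\omega(s)$. With $\gamma(s)=Q(x(s),\pi(\omega(s)))$, we get

$$H(s,p)=\gamma(s)-\omega(s)\,p.\tag{5}$$

Both functions are semialgebraic, and $\omega$ is injective. On some subinterval they are therefore analytic with $\omega'\ne0$. There the Hessian of $H$ has determinant $-\omega'(s)^2<0$.

In particular, $H$ is strictly concave on some segment. A convex subset of the epigraph contains at most one of the uncountably many points of the graph over this segment. A formulation would express the epigraph as a countable union of convex sets, one for each value of the integer variables, which is impossible. □

For linear structures, the saddle is exactly a product.

**Lemma 4 (Exact multiplication)** *Suppose that the structure is linear and that one of its charts is not stable. Then there are a twist with rational affine maps, a rational affine bijection $T$ of $\mathbb R^3$, and $\delta>0$ with the following property. For $u\in[-\delta,\delta]^3$ and $(s,p,w)=T(u)$, we have $(s,p)\in I\times P$ and*

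$$w\ge H(s,p)\iff u_3\ge u_1u_2.$$

*Proof* The intersection in (3) stays nonempty under small changes of $x^0,x^1\in U$, so we may take these points rational. The proof of Lemma 2 then gives a twist with rational affine maps. Its two minimizers are basic solutions, and hence rational affine functions $v(s)$ and $v'(s)$. Put

$$a(s)=(\pi^0)^T(v'(s)-v(s)),\qquad b(s)=d^T(v'(s)-v(s))>0.$$

Both minimizers are optimal at $\omega(s)$, so $\omega=-a/b$. Let $\tilde p=p-d^Tv(s)$ and $\tilde w=w-(\pi^0)^Tv(s)$. By (5),

$$w\ge H(s,p)\iff b(s)\tilde w-a(s)\tilde p\ge0.$$

Fix a rational point $(s_0,p_0)\in I\times P$. Write $r=s-s_0$, $a=a_0+a_1r$ and $b=b_0+b_1r$. The last inequality becomes $W\ge rV$, where

$$W=b_0\tilde w-a_0\tilde p,\qquad V=a_1\tilde p-b_1\tilde w.$$

Since $\omega$ is not constant, $a_1b_0-a_0b_1\ne0$. So $(r,V,W)$ are rational affine coordinates. In them, the point $(s_0,p_0,H(s_0,p_0))$ is $(0,V_0,0)$ with $V_0$ rational. Let $T$ be the inverse of

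$$(s,p,w)\mapsto u=(r,\ V-V_0,\ W-V_0r).$$

Then $u_3-u_1u_2=W-rV$, and any small $\delta$ works. □

### 3.4 Hardness

**Lemma 5 (Encoding constraints)** *Fix a twist and $\Gamma>0$. Let $X$ be a polytope, and let $s_i,p_i,w_i$ be affine functions of $z$ with $s_i(X)\subseteq I$, for $i=1,\dots,N$. One can construct in polynomial time an instance with complete recourse and with the budgeted set of Theorem 1, such that $h\ge0$ on $X$ and*

$$h(z)=0\iff w_i(z)\ge H(s_i(z),p_i(z))\ \ \forall i.$$

*Proof* Give block $i$ the linking vector $x(s_i(z))\in D$ and two uncertain parameters $\xi_i^+,\xi_i^-$. Set

$$\pi^i(\xi)=\xi_i^+\pi(1)+\xi_i^-\pi(-1),\qquad c(\xi,z)=-\sum_i\big[\xi_i^+(w_i+p_i)+\xi_i^-(w_i-p_i)\big].$$

Write $\xi_i^\pm=\lambda_i(1\pm\theta_i)/2$, with $\lambda_i\ge0$ and $|\theta_i|\le1$. By homogeneity, the bracket in (2RO) equals

$$\sum_i\lambda_i\big[Q(x(s_i),\pi(\theta_i))-\theta_ip_i-w_i\big].$$

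It vanishes at $\xi=0$, and is never positive if all the constraints hold. If constraint $i$ fails, it is positive for a suitable $\theta_i$, a small $\lambda_i>0$, and all other $\lambda_j=0$. □

**Proposition 3 (Twisted structures)** *If no finite set of rules suffices, then (2RO) is $\exists\mathbb R$-complete, under the restrictions stated in Theorem 1.*

*Proof* Membership follows from (1) with $G=F$, because $F$ is a fixed semialgebraic set. A generator of the number field can be specified by its minimal polynomial and an isolating interval. For hardness, Proposition 2 gives a chart that is not stable.

*Linear structures.* Consider linear constraints and product equations $z_iz_j=z_k$, on variables bounded by $R$ in absolute value. Choose a rational $\varepsilon\in(0,1]$ with $\varepsilon R\le\delta$, where $\delta$ comes from Lemma 4. The product equation holds exactly when both points

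$$(\varepsilon z_i,\ \varepsilon z_j,\ \varepsilon^2z_k)\qquad\text{and}\qquad(-\varepsilon z_i,\ \varepsilon z_j,\ -\varepsilon^2z_k)$$

satisfy $u_3\ge u_1u_2$. We place the bounds and the linear constraints in $X$. Lemmas 4 and 5 then give a rational instance in which $h\geq 0$ and the zeros of $h$ are exactly the solutions of the system. Hardness follows from Theorem A1.

*Nonlinear structures.* A twist exists by Lemma 2. Since this is a first-order statement, some twist has algebraic data. Let $\bar u$ be the rational point of Lemma 3. Choose rational directions $e_\pm$ such that $\eta_\pm(u)=H(\bar u+ue_\pm)$ satisfy $\eta_+''(0)>0>\eta_-''(0)$. Define

$$\rho_\pm(u)=\frac{\eta_\pm(u)-\eta_\pm(0)-\eta_\pm'(0)u}{|\eta_\pm''(0)|/2}=\pm u^2+O(u^3).$$

For small $u$, each constraint $v\ge\rho_\pm(u)$ has the form $w\ge H(s,p)$, with $s,p,w$ affine in $(u,v)$. These affine maps and those of the twist involve finitely many algebraic numbers, which generate the required field. Hardness follows from Theorem A2 and Lemma 5. □

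**Proposition 4 (Nonconvex structures)** *If $Q(\cdot,\pi)$ is not convex for some $\pi\in\Pi$, then the hull relaxation is not always exact and (2RO) is NP-hard.*

*Proof* The function is lower semicontinuous, so it is not midpoint convex either. Hence its restriction $g$ to some segment, parametrized by $[0,1]$, is finite at both ends and lies strictly above its convex envelope at $1/2$.

Take a supporting line of the envelope at $1/2$. The epigraph of $g$ is a compact set plus a vertical ray, so this line touches $g$ on both sides of $1/2$. The contact set is closed and excludes $1/2$. The nearest contacts on the two sides give points $x^0,x^1\in D$ such that

$$\phi(s):=Q((1-s)x^0+sx^1,\pi)-(1-s)Q(x^0,\pi)-sQ(x^1,\pi)>0\qquad\forall s\in(0,1).\tag{6}$$

Condition (6) is first-order, so it has algebraic witnesses.

In the linear case it has rational witnesses. Indeed, $\pi$ can be taken rational, since convexity is preserved under pointwise limits. The epigraph of $Q(\cdot,\pi)$ is then a finite union of rational polyhedra. So the segment, the supporting line and the nearest contacts can all be taken rational.

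By (6), the hull relaxation is not exact at $(x^0+x^1)/2$ with the certain price $\pi$. Given positive integers $a_1,\dots,a_N$, minimize $\sum_i\phi(s_i)$ over $s\in[0,1]^N$ subject to $\sum_ia_is_i=\frac12\sum_ia_i$. This is an instance of (2RO), and its value is zero exactly when the PARTITION instance $a_1,\dots,a_N$ has a solution. □

### 3.5 Completion of the proof

*Proof of Theorem 1* If there is no twist, finitely many rules suffice by Lemma 2 and Proposition 2. If there is a twist, they do not, by Lemma 3 and Proposition 1. A twist also excludes Case I, in which every $h$ is convex. So the three cases are exclusive and exhaustive. Case I and the existence of a twist are first-order sentences, hence decidable.

Propositions 1, 3 and 4 and Lemma 3 give all claims except the upper bounds for linear structures. In Case I, $\operatorname{conv}(S)$ is a fixed rational polytope, and the hull relaxation is a linear program of polynomial size. In Case II there is no twist, so all charts are stable. Applying (2) to the polytopes of Proposition 2 gives a polynomial-size MILP. □

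*Proof of Corollary 1* The first claim follows from these rational formulations. For the second, introduce a variable for each monomial in the description of the set, and for intermediate monomials, so that each new variable is the product of two earlier ones. The polynomial inequalities become linear, and compactness gives bounds on all variables. The linear construction of Proposition 3 yields an instance whose optimal set is the solution set of this system. The new variables are determined by the original ones. □

**Remark 1** Assumption 2 cannot simply be dropped. Cut the unit ball of $\mathbb R\times\mathbb R^2$ into two closed modes along the plane $t_1=x$, and let $\Pi=\mathbb R^2$. The recourse cost is convex in $x$, but the prices at which the optimal mode changes move with $x$. No finite set of rules suffices.

## 4 A finite branch-and-price algorithm

In the following setting, the criterion of Theorem 1 takes a simple form.

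**Assumption 3 (Priced binary variables)** *We have $t=(y,r)$ and $\Pi=\mathbb R^m$. The modes are indexed by binary vectors, and on each mode the component $y$ equals its index.*

We call the structure *separable* if $q_y(\cdot,\pi)-q_{y'}(\cdot,\pi)$ is constant on $D_y\cap D_{y'}$, for all $y,y'\in K$ and all $\pi$. This means that the marginal value of the first-stage variables does not depend on the binary recourse decision.

**Proposition 5 (Test)** *Under Assumption 3, finitely many rules suffice if and only if the structure is separable.*

*Proof* If the structure is separable, the ranking of the feasible modes at a given price depends on $x$ only through the set of feasible modes. One rule for each such set suffices.

Conversely, suppose that finitely many rules suffice. Fix $\pi$ and a segment $x(s)$ in $D_y\cap D_{y'}$. Finitely many points divide it into open intervals on which the set $J$ of feasible modes is constant. The functions $q_y$ and $q_{y'}$ are continuous along the segment. So it is enough to show that all cost differences between modes of $J$ are constant on such an interval.

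All elements of $J$ are vertices of $\operatorname{conv}(J)$, and the graph of a polytope is connected. We may thus assume that $y$ and $y'$ are adjacent. Choose $\eta$ whose minimizers over $J$ are exactly $y$ and $y'$. Let $\Delta(s)=q_y(x(s),\pi)-q_{y'}(x(s),\pi)$, choose $\Theta>\sup|\Delta|$, and consider the prices

$$\pi+\big(M\eta+\theta(y-y'),\,0\big),\qquad|\theta|\le\Theta.$$

For large $M$, only $y$ and $y'$ can be optimal. Their costs differ by $\Delta(s)+\theta\|y-y'\|^2$. A rule that is optimal at $x(s)$ must switch where this expression vanishes, so it determines $\Delta(s)$. The continuous function $\Delta$ therefore takes finitely many values, and is constant. □

**Example 2 (Loans)** Purely binary recourse is always separable, whatever the convex linking constraints are. Now consider one project $y\in\{0,1\}$, financed by an early loan $x\in[0,1]$ and a late loan $r\in[0,1]$, so that $y\le x+r$. If $r$ has price one, the costs of the two modes differ by a constant plus $1-x$. This structure, which underlies the capital budgeting model of Detienne et al (2024), is in Case III. With an all-or-nothing late loan, it is separable.

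A product of separable structures is separable, so we describe the algorithm for $N=1$. It branches on whether a mode is available. A node is a pair $(A,B)$ of disjoint sets of *required* and *forbidden* modes, and the root is $(\emptyset,\emptyset)$. With $D_\emptyset=\mathbb R^n$, the node relaxation is

$$\min\{\Psi(z,t):z\in X,\ (x(z),t)\in\operatorname{conv}(S^{A,B})\},\qquad S^{A,B}=\bigcup_{y\notin B}C_y\cap(D_A\times\mathbb R^m).\tag{7}$$

Problem (7) has the form that Detienne et al (2024) solve by column generation. In the pricing problem, a required mode adds a copy of its convex constraints, and a forbidden mode adds a no-good cut.

A node is discarded if (7) is infeasible or its value is at least the incumbent value. Otherwise, we write an optimal pair $(x(z),t)$ as a convex combination of points of $S^{A,B}$, and distinguish two cases:

- if all these points have modes in $A$, we close the node and make $z$ the incumbent, with the value of (7);
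- if one of them has a mode $y\notin A$, we create the nodes $(A\cup\{y\},B)$ and $(A,B\cup\{y\})$.

**Theorem 2 (Finite convergence)** *Suppose that Assumption 3 holds and that the structure is not in Case III. If the relaxations (7) are solved exactly, the algorithm explores finitely many nodes and returns an optimal solution of every feasible instance.*

*Proof* Each branching adds a new mode to $A\cup B$, so the depth is at most $|K|$.

By Proposition 5 the structure is separable. On $D_A$, the function $\min_{y\in A}q_y(\cdot,\pi)$ thus coincides with a single $q_y(\cdot,\pi)$, and is convex. At a closed node, Jensen's inequality gives

$$\pi^Tt\ge\min_{y\in A}q_y(x(z),\pi)\ge Q(x(z),\pi)\qquad\forall\pi.$$

Hence $h(z)\le\Psi(z,t)$, and the incumbent values are valid upper bounds.

Let $z^*$ be optimal, and let $J$ be the set of modes that are feasible at $x(z^*)$. At any node with $A\subseteq J$ and $B\cap J=\emptyset$, the set $S^{A,B}$ has the same fiber over $x(z^*)$ as $S$. By Lemma 1, the value of (7) is then at most $h(z^*)$. The root is such a node, and branching on such a node creates another one. The last of them is closed, or is discarded by bound. In both cases the incumbent value is at most $h(z^*)$. □

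## 5 Facility location with adjustable capacities

Theorem 1 lets all recourse prices vary. We now show that the hardness persists in the facility location model of Detienne et al (2024), where the set-up costs are certain and the uncertainty set is an ellipsoid.

In that model, the first stage opens sites and installs at each of them a capacity, up to a given limit, at a fixed plus convex quadratic cost. The second stage meets the customer demands exactly. It pays a fixed charge for each connection opened and a unit cost $\xi_{ij}$ for each unit shipped. The uncertainty set is $\{\bar\xi+\operatorname{diag}(\sigma)u:\|u\|_2\le\kappa\}$. We allow $\sigma_{ij}=0$, so that some unit costs may be certain.

**Theorem 3 (Facility location)** *For rational data, deciding whether the optimal value is at most a given threshold is $\exists\mathbb R$-complete. This holds even if capacity costs are linear, there are no opening costs, all costs are nonnegative, $\sigma_{ij}\in\{0,1\}$, and all uncertain connections leave the same site. In some instances, every optimal solution installs an irrational capacity.*

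*Proof* By the minimax theorem, the worst-case cost of a first-stage decision is the least worst-case expected cost of a distribution over its recourse solutions. By Carathéodory's theorem, polynomially many solutions suffice. This proves membership. We prove hardness in four steps.

*Step 1: selector systems.* A *selector* $g$ has a value $\alpha_g\in[0,1]$ and a probability vector $(p_{g1},\dots,p_{gr})$. Its *outputs* are the numbers $2p_{gj}$ and $\alpha_gp_{gj}$. A selector system consists of equations $e$, each requiring a sum of outputs to equal a rational $b_e\ge0$. Each output occurs at most once in the system.

Take a system as in Theorem A1. For each variable $\alpha$, add a variable $\bar\alpha$ and the equation $\alpha+\bar\alpha=1$. Using these complements, write all linear equations with nonnegative coefficients. A negative right-hand side would show infeasibility, so assume there is none. Let $r$ exceed the total number of occurrences of variables, and scale the linear equations so that all coefficients are at most $1/r$.

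Give each variable its own selector. To produce a term $\lambda\alpha_g$ with $0<\lambda\le1/r$, take a fresh index $j$, impose $2p_{gj}=2\lambda$, and use the output $\alpha_gp_{gj}$. This handles the linear equations. For a product $\alpha_g\alpha_k=\alpha_l$, take a fresh index $j$ of $g$ and impose

$$2p_{gj}+\tfrac1r\bar\alpha_k=\tfrac1r,\qquad\alpha_gp_{gj}+\tfrac1{2r}\bar\alpha_l=\tfrac1{2r}.$$

The first equation gives $p_{gj}=\alpha_k/(2r)$, and the second is then the product equation. All prescribed probabilities are at most $1/r$, and an unused index takes the remaining mass. So the two systems have the same solutions $\alpha$. Finally, add at least one empty equation $0=0$, so that the number of equations is the square $\kappa^2$ of an integer.

*Step 2: the instance.* Let $M$ be the number of selectors, and let $\tau=3Mr$.

- Each selector $g$ has an *adjustable site* with limit 3 and capacity cost 1 per unit. Capacity is free at all other sites.
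- Each pair $(g,j)$ has a site $P_{gj}$ with limit 2, a site $B_{gj}$ with limit 1, and a customer $A_{gj}$ with demand 3. This customer can be served from the adjustable site $g$ at a fixed charge of 3, from $P_{gj}$ at unit cost 2, and from $B_{gj}$ for free.
- Each equation $e$ has a customer with demand $\tau+b_e$. There is also a *spare customer* with demand $\tau$.
- The sites $P_{gj}$ and $B_{gj}$ represent the outputs $2p_{gj}$ and $\alpha_gp_{gj}$. Each has a free connection to the customer of the equation containing its output, or to the spare customer if there is none.
- A *depot*, whose limit is the total demand $\Delta$, serves the spare customer at unit cost 1. It also serves the $\kappa^2$ equation customers, at unit costs ranging over the Euclidean ball of radius $\kappa$ centered at zero.

Let $L=\Delta-\tau+M(4r-1)$. Every other connection has fixed charge $L+1$, and all unspecified costs are zero.

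*Step 3: the reference cost.* The *reference cost* of a solution is its cost when all uncertain unit costs equal 1. We show that it is at least $L$, and we identify the *tight* solutions, which attain $L$. We may assume that no connection with charge $L+1$ is opened.

The sites $P_{gj}$ and $B_{gj}$ have total limit $\tau$. So the adjustable capacities and the depot shipments together cost at least $\Delta-\tau$. Equality requires each adjustable site to ship its installed capacity, and each $P_{gj}$ and $B_{gj}$ to ship its limit.

Suppose that the adjustable site $g$ opens $\nu$ connections and ships $f_j$ to $A_{gj}$. Then $P_{gj}$ must ship at least $\max\{0,2-f_j\}$ to $A_{gj}$. The remaining cost of selector $g$ is thus at least

$$3\nu+2\big(2r-\min\{2\nu,3\}\big).$$

This equals $4r-1$ for $\nu=1$, and is at least $4r$ otherwise. The bound $L$ follows.

In a tight solution, each selector opens exactly one connection $j$, and for this index $P_{gj}$ ships nothing to $A_{gj}$. The installed capacity is therefore $2+\alpha_g$ with $\alpha_g\in[0,1]$. If $y_{gj}$ indicates the open connection, then $P_{gj}$ and $B_{gj}$ send $2y_{gj}$ and $\alpha_gy_{gj}$ to their other customers. Conversely, any values $\alpha_g\in[0,1]$ and any choice of one index per selector give a tight solution.

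*Step 4: the robust cost.* For a distribution over recourse solutions, let $\mu_e\geq 0$ be the expected shipment from the depot to customer $e$. The worst-case expected cost is

$$\mathbb E[\text{reference cost}]+\Big(\kappa\|\mu\|_2-\sum_e\mu_e\Big).$$

By the Cauchy–Schwarz inequality, the second term is nonnegative, and it vanishes exactly when all $\mu_e$ are equal. The total is thus at most $L$ exactly when the distribution is supported on tight solutions and all $\mu_e$ are equal.

The capacities are chosen in the first stage, so $\alpha$ is the same throughout the support. With $p_{gj}=\mathbb E[y_{gj}]$, we get

$$\mu_e=\tau+b_e-(\text{sum of the outputs in equation }e).$$

An empty equation has $\mu_e=\tau$. So all $\mu_e$ are equal exactly when $(\alpha,p)$ solves the selector system. Any probability vectors can be realized by choosing the indices independently. Since the minimum is attained, the optimal value is at most $L$ if and only if the system has a solution.

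Adding $\kappa$ to every unit cost makes all costs nonnegative, and shifts the objective by the constant $\kappa\Delta$. For the system $\alpha_1\alpha_1=\alpha_2$, $\alpha_2=1/2$, every optimal solution installs the capacity $2+1/\sqrt2$. □

## 6 Conclusion

For linear recourse structures, and for semialgebraic convex structures with disjoint modes, one property decides whether two-stage robust optimization with objective uncertainty stays within mixed-integer convex programming. If finitely many rules for the integer recourse suffice, a compact exact formulation exists. Otherwise a price breakpoint moves with the first-stage decision, and the problem is $\exists\mathbb R$-complete. The structure consisting of one adjustable capacity and one set-up decision is already of the second kind.

The hardness results concern exact solutions, and do not exclude mixed-integer formulations with a prescribed tolerance. Two classifications remain open. One is for nonlinear modes that overlap, where Remark 1 shows that a different criterion is needed. The other is for structures in which specified prices must be certain, of which Theorem 3 settles one important model.

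## Appendix A Results used from the literature

We use standard convex analysis (Rockafellar 1970) and the following facts from real algebraic geometry (Bochnak et al 1998).

- Sets defined by first-order formulas over the reals are semialgebraic and have finitely many connected components.
- Sentences with rational coefficients are decidable, and hold over the reals exactly when they hold over the real algebraic numbers. In particular, an analytic semialgebraic function defined with algebraic coefficients has algebraic derivatives at rational points.
- A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is analytic on a dense open subset.

**Theorem A1 (Abrahamsen et al 2022)** *It is $\exists\mathbb R$-hard to decide whether a system of rational linear equations and equations $uv=w$ has a solution with all variables in $[0,1]$.*

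The cited result concerns equations $u=1$, $u+v=w$ and $uv=1$ over $[1/2,2]$. Halving the variables and adding slack and constant variables gives the form above.

**Theorem A2 (Miltzow and Schmiermann 2024)** *Let $\rho_+$ and $\rho_-$ be analytic semialgebraic functions near zero, defined with algebraic coefficients, such that $\rho_\pm(u)=\pm u^2+O(u^3)$. Fix a sufficiently small rational $\delta>0$. It is $\exists\mathbb R$-hard to decide whether a system of rational linear equations, rational linear inequalities, and constraints $v\ge\rho_+(u)$ or $v\ge\rho_-(u)$ on pairs of variables has a solution with all variables in $[-\delta,\delta]$.*

This is their theorem on one convexly curved and one concavely curved inequality, applied to $v-\rho_+(u)$ and $v-\rho_-(u)$ with a constant range $\delta$.
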